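# Renewable expected shortfall regression with drifting quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Renewable expected shortfall (ES) regression has been studied for identically distributed batches. We ask what can be learned when $b$ batches of size $n$ share their ES coefficients but each has its own quantile coefficients. For bounded data, with the dimension and tail level fixed, the minimax error is of order

$$
n^{-1/2}\min\{\log(eb),n\}^{-3/2}.
$$

Further batches therefore help only logarithmically, and an infinite stream leaves an error of exact order $n^{-2}$. This floor is far below the worst-case bias of any average of batchwise estimates. A one-pass estimator attains the rate by storing the Gram matrix and one polynomial per covariate, while the lower bound allows access to all raw data. We also give bounds for sparse high-dimensional models, which match when the dimension sufficiently exceeds the number of batches and the ES coefficients have bounded sparsity. Finally, we show that $n^{-2}$ is the exact order at which a score based on $n$ observations can assess an ES forecast without a quantile forecast.

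**Keywords:** Streaming data; Expected shortfall; Incidental parameters; Minimax rate; Elicitability

## 1 Introduction

Expected shortfall is the average outcome beyond a quantile. No strictly consistent scoring function exists for it alone (Gneiting, 2011), although one exists for the pair of quantile and ES (Fissler and Ziegel, 2016). Two-step ES regression therefore fits a quantile model first and treats its coefficients as a nuisance (He et al., 2023; Zhang et al., 2025).

Rao et al. (2026) adapted this procedure to high-dimensional streams, generating each batch's responses from the quantile fit available on its arrival. Wang et al. (2026) retained the historical gradients and allowed heavy tails. Both papers assume identically distributed observations and give rates in the cumulative sample size $N=nb$.

Since each batch already has its own quantile fit, it is natural to ask whether the nuisance needs to be stable. **If the ES coefficients stay fixed while the quantile coefficients change, does information still accumulate?** For example, a portfolio managed to an ES target may keep its ES while the shape of its tail changes.

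For a mean or a quantile, mixtures preserve a common value, so batches can be pooled. Mixtures do not preserve a common ES. Our question is thus an incidental parameter problem in the sense of Neyman and Scott (1948). Their example, a common variance with changing means, is solved by a degrees-of-freedom correction once $n\ge2$. ES behaves differently.

The closest results we know concern other targets. Tian et al. (2017) and Vinayak et al. (2019) recover the distribution of $b$ binomial parameters, with Wasserstein rates $(n\log b)^{-1/2}$ and $n^{-1}$ in the respective ranges of $b$. Casalaina-Martin et al. (2017) study exact elicitation from several observations and give a mixture criterion for its impossibility. We know of no earlier minimax rate for a common ES.

Several of our tools are established. Unbiased polynomial estimation and moment matching follow Lepski et al. (1999) and Cai and Low (2011). Locating an extremum by integrating a polynomial kernel comes from measure-based polynomial optimization (de Klerk and Laurent, 2020; Slot and Laurent, 2021). The sparse lower bound uses a mixture calculation of the type in Cai and Guo (2017).

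The contributions are as follows.

1. We construct a renewable estimator that permits arbitrary changes in sparse quantile coefficients and needs no density condition.
2. We prove a matching lower bound in fixed dimension for every number of batches. The floor $n^{-2}$ persists for densities bounded above and away from zero.
3. We identify a high-dimensional regime in which the whole stream has the minimax rate of one batch.
4. We determine the order in $n$ of the best resolution of an $n$-observation score for ES.

Section 2 describes the model and estimator, Section 3 states the theory, and Section 4 concludes. All proofs are in the appendices.

**Notations.** Write $x_+=\max(x,0)$, $\Sigma=\mathbb E(XX^\top)$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. For a random variable, $\|W\|_{L^2}=(\mathbb EW^2)^{1/2}$. Unless stated otherwise, $c,C$ and the constants in $\lesssim,\asymp$ are positive and universal. Total variation distance is denoted by TV.

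## 2 Methodology

### 2.1 The model and existing methods

Fix $\tau\in(0,1/2]$. Let $Q_\tau$ be the lower quantile and $ES_\tau=\tau^{-1}\int_0^\tau Q_u\,du$. The batches $\mathcal D_s=\{(X_{si},Y_{si})\}_{i=1}^n$, $s=1,\dots,b$, are independent. Within batch $s$, observations are i.i.d. from a law $P_s$ under which

$$
Q_\tau(Y\mid X)=X^\top\beta_s,\qquad ES_\tau(Y\mid X)=X^\top\theta^*. \tag{2.1}
$$

No relation among $\beta_1,\dots,\beta_b\in\mathbb R^p$ is imposed.

**Assumption 1.** The law of $X$ is the same in all batches. Almost surely, $X_1=1$, $\|X\|_\infty\le1$ and $|Y|\le1$. Each $\beta_s$ has at most $s_q$ nonzero entries, where $1\le s_q\le p$, and lies in a known compact convex set $\mathbb B$. This set contains the unit $\ell_1$-ball and satisfies $\sup_{\beta\in\mathbb B}|X^\top\beta|\le1$ almost surely.

If the support of $X$ is known and spans $\mathbb R^p$, one can take

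$$
\mathbb B=\{\beta:|x^\top\beta|\le1\text{ throughout that support}\}. \tag{2.2}
$$

Then $\beta_s\in\mathbb B$ holds automatically.

The two-step method uses the generated response

$$
Z(\beta)=\tau X^\top\beta-(X^\top\beta-Y)_+.
$$

Rockafellar and Uryasev (2002) show that $\tau ES_\tau(Y)=\max_q\{\tau q-\mathbb E(q-Y)_+\}$ for integrable $Y$, with the maximum attained at $Q_\tau(Y)$. Put $w_j=(1+X_j)/2\in[0,1]$ and $a_j=\mathbb E(w_jX^\top\theta^*)\in[-1,1]$. Applying this identity given $X$ yields, for every $s$,

$$
\tau a_j=\max_{\beta\in\mathbb B}\mathbb E_s\{w_jZ(\beta)\},
\qquad (\Sigma\theta^*)_j=2a_j-a_1. \tag{2.3}
$$

The maximum is attained at $\beta_s$. We must therefore estimate the common maximum of $b$ different concave functions.

The obvious methods lose accuracy even without covariates. Pooling can have a constant bias, as (A.5) below shows. For averaging, let $Y=-1$ with probability $x$ and $Y=0$ otherwise, so that $ES_\tau(Y)=-\min(x/\tau,1)$. At $x=\tau$, the sample ES has bias of order $n^{-1/2}$ for fixed $\tau$. More generally, the mean of any statistic of one batch is a polynomial of degree at most $n$ in $x$. The best uniform error in approximating $|x|$ on $[-1,1]$ by such polynomials has order $1/n$ (Bernstein, 1914). Every average of batchwise estimates thus has worst-case bias at least $c/n$.

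### 2.2 Online estimation

The horizon $b$ is taken as known. With a small universal constant $c_0$, define

$$
\begin{gathered}
D=\min\{p,\lceil s_q\log_2(pn^3)\rceil\},\qquad L=\min\{\log(eb),n\tau\},\\
K=\max\{D,\lfloor c_0L\rfloor\},\qquad m=\lfloor n/3\rfloor,\qquad
\eta=\sqrt{K/(m\tau)},\qquad r=2D+2.
\end{gathered}
$$

If $D=p$, let $\mu$ be the uniform probability measure on $\mathbb B$. Otherwise, let $\mu$ choose $s_q$ coordinates uniformly and then a uniform point in the corresponding coordinate section of $\mathbb B$.

Fix $j$ and suppress it from the notation. For a candidate value $t$ of $a=a_j$, set

$$
V_{si}(\beta,t)=\tau t-w_{si}Z_{si}(\beta).
$$

**The first batch.** Let $\tilde a$ be the truncation to $[-1,1]$ of

$$
\frac{\eta}{K}\log
\frac{\int\exp\{\eta\sum_{i=1}^{2m}w_{1i}Z_{1i}(\beta)\}\,d\mu}
{\int\exp\{\eta\sum_{i=1}^{m}w_{1i}Z_{1i}(\beta)\}\,d\mu}. \tag{2.4}
$$

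If $K<12r$, set $\hat a=\tilde a$. Otherwise refine it as follows.

**Later batches.** Let $\nu\ge3$ be the largest odd integer not exceeding $K/(4r)$, and put $h=\nu^{-2}$. Define

$$
J(z)=\prod_{l=1}^{(\nu-1)/2}\left\{1-\frac{z}{\sin^2(l\pi/\nu)}\right\},
\qquad
\Phi(z)=(4-z/h)J(z)^{2r}=\kappa\prod_{l=1}^d(z-z_l). \tag{2.5}
$$

Here $\kappa$ is the leading coefficient and $d=r(\nu-1)+1\le K/4$.

From observations $2m+1,\dots,3m$ of batch $s\ge2$, form $d$ disjoint groups of size $\lfloor m/K\rfloor$. Let $\bar V_{s,l}$ be the average of $V_{si}$ in group $l$. Compute

$$
\begin{gathered}
A_s(\beta)=\prod_{i=1}^m\{1-\eta V_{si}(\beta,\tilde a)\},\qquad
A_s'(\beta)=\prod_{i=m+1}^{2m}\{1-\eta V_{si}(\beta,\tilde a)\},\\
\hat\Phi_s(\beta,t)=\kappa\prod_{l=1}^d\left\{\frac{\bar V_{s,l}(\beta,t)}{\tau\eta}-z_l\right\},
\qquad
\Psi_s(t)=\frac{\int A_s(\beta)\hat\Phi_s(\beta,t)\,d\mu}{\int A_s'(\beta)\,d\mu}.
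\end{gathered} \tag{2.6}
$$

The factor $A_s$ suppresses poor values of $\beta$, and the denominator puts different batches on a comparable scale. Since $\Psi_s$ is a polynomial in $t$, the average $\bar\Psi=(b-1)^{-1}\sum_{s=2}^b\Psi_s$ is renewed by updating $d+1$ coefficients.

**The estimator.** With a universal constant $C_0$, let

$$
\mathcal G=\{\tilde a+k\eta h:k\in\mathbb Z,\ |k|h\le C_0+1\},
\qquad
\hat a=\max\{t\in\mathcal G:\bar\Psi(t)>b^{-1/4}\}.
$$

Use $\tilde a$ if the last set is empty. After doing this for every $j$, put $\hat U_j=2\hat a_j-\hat a_1$ and $\hat\Sigma=N^{-1}\sum_{s,i}X_{si}X_{si}^\top$. The final estimator is

$$
\hat\theta\in\arg\min_\theta\left\{\tfrac12\theta^\top\hat\Sigma\theta-\hat U^\top\theta+\lambda_e\|\theta\|_1\right\}. \tag{2.7}
$$

It retains $O\{p^2+p\log(eb)\}$ numbers between batches.

## 3 Theory

### 3.1 Estimation error bounds

**Assumption 2.** The support of $\theta^*$ lies in a set $S$ of size $s_e\ge1$. For some $\rho>0$, we have $\|u\|_\Sigma\ge\rho\|u_S\|_2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.

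**Theorem 3.1 (Estimation error bounds).** There are universal constants $c_0,C_0,C_e$ with the following property. Suppose (2.1) and Assumptions 1–2 hold, $D\le c_0n\tau$, and $N\ge2^{14}\rho^{-4}s_e^2\log(ep)$. Set

$$
\epsilon=\sqrt{\frac{D}{n\tau}}\,\min\left\{1,\left(\frac DL\right)^{3/2}\right\},
\qquad \lambda_e=C_e\epsilon.
$$

With probability at least $1-0.01/p$, problem (2.7) has a minimizer, and every minimizer satisfies

$$
\|\hat\theta-\theta^*\|_\Sigma\le\frac{6\sqrt{s_e}\lambda_e}{\rho},
\qquad
\|\hat\theta-\theta^*\|_1\le\frac{24s_e\lambda_e}{\rho^2}.
$$

The exponent $3/2$ has a simple interpretation. The stream lets us estimate polynomials of degree about $L$ on a window of width $\sqrt{L/(n\tau)}$. By (2.3), $a_j$ is the upper endpoint of the range of $\mathbb E_s\{w_jZ(\beta)\}/\tau$ in every batch. At an endpoint, such polynomials resolve a fraction $L^{-2}$ of the window.

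### 3.2 Minimax lower bounds

Call a stream *regular* if every conditional law of $Y$ has a density between $\tau/2$ and $2$ on $[-1,1]$. Call an error $x$ *unavoidable* for a given law of $X$ if every estimator has

$$
\mathbb P(\|\hat\theta-\theta^*\|_\Sigma\ge x)\ge2/5
$$

on some stream satisfying (2.1) and Assumptions 1–2 with $S=\{1\}$. The estimator may know the law of $X$ and use all raw data.

**Theorem 3.2 (Lower bounds).**

(i) For every design satisfying Assumption 1 with nonsingular $\Sigma$, and all $n,b$, the error $c/n^2$ is unavoidable, even among regular streams.

(ii) Let $1\le k\le s_q$ and $L_k=\log(ebk)$, with $kL_k\le n\tau$. For some design with $\rho^2\ge1/5$, the error

$$
c\sqrt{k/(n\tau)}\,L_k^{-3/2}
$$

is unavoidable. Among regular streams, $ck/(n\tau L_k)$ is unavoidable. For $k=1$, both statements hold for every design in (i).

(iii) Let $s_q\ge2$ and

$$
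\epsilon_*^2=\min\left\{1,\frac{s_q}{n\tau}\log\left(1+\frac{p}{bs_q^2}\right)\right\}.
$$

For some design with $\rho=1$, the error $c\epsilon_*$ is unavoidable. Among regular streams, $c\epsilon_*^2$ is unavoidable.

The two theorems give the following minimax rates in probability for $\|\hat\theta-\theta^*\|_\Sigma$.

**Corollary 3.1.**

(a) Fix $\tau$, $p$ and a design as in Theorem 3.2(i). For all sufficiently large $n$, uniformly over $b\ge1$, the minimax rate is

$$
n^{-1/2}\min\{\log(eb),n\}^{-3/2},
$$

with constants depending on the fixed quantities. When $\log(eb)\ge n\tau$, the rate over regular streams is also $n^{-2}$.

(b) Fix $\alpha\in(0,1)$. Suppose $s_q\ge2$, $p\ge n^\alpha$, $bs_q^2\le p^{1-\alpha}$ and $s_q\log p\le c_\alpha n\tau$, where $c_\alpha$ is sufficiently small. Over designs and streams with $s_e/\rho^2\le5$, the minimax rate is $\sqrt{s_q\log p/(n\tau)}$, with constants depending on $\alpha$.

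In (b), the rate does not involve $b$. For regular streams in that regime, Theorem 3.2(iii) shows that the usual second-order quantile remainder, evaluated at the size of a single batch, cannot be removed.

### 3.3 Scoring ES without a quantile forecast

Consider a bounded measurable score $\mathsf S(t;Y_1,\dots,Y_n)$ for forecasts $t\in[-1,1]$, evaluated on an i.i.d. sample. Say that it has *resolution* $x$ if, for every law on $[-1,1]$ with ES equal to $a$,

$$
\mathbb E\,\mathsf S(a;Y_1,\dots,Y_n)<\mathbb E\,\mathsf S(t;Y_1,\dots,Y_n)
\quad\text{whenever }|t-a|\ge x.
$$

**Theorem 3.3 (Optimal resolution).** The infimum of the attainable resolutions lies between $c/n^2$ and $C/(\tau n^2)$.

For fixed $\tau$, eliciting ES to precision $x$ thus requires exactly the order $x^{-1/2}$ of observations per score.

## 4 Conclusion

Cumulative-sample rates for renewable ES regression depend on stability of the nuisance as well as the target. Under arbitrary quantile drift in fixed dimension, the optimal error decreases as $(\log b)^{-3/2}$ until it reaches order $n^{-2}$. Discarding the raw data costs only a constant factor.

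The estimator is designed to establish the rate. Its constants are conservative, its integrals can be expensive, and no numerical performance is claimed. The bounds do not determine the joint dependence on $p$ and $\tau$ in every regime, or the rate for regular streams at intermediate $b$. The lower bounds also do not cover uniformly Lipschitz densities.

## Appendix A. Proof of main theorems

### Proof of Theorem 3.1

Since $K\le c_0n\tau$, taking $c_0$ small ensures $m\ge n/4$ and $\eta\le2\sqrt{c_0}\le\eta_0$, where $\eta_0$ is from Lemma B.3. Fix $j$ and define

$$
g_s(\beta)=\frac{\mathbb E_sV(\beta,a)}{\tau\eta},\qquad v_s(x)=\mu\{g_s\le x\}. \tag{A.1}
$$

By (2.3), $g_s$ is nonnegative and convex, and $g_s(\beta_s)=0$. We drop $s$ when treating one batch.

*Step 1: the pilot.* Put $G_l=\int\exp\{-\eta\sum_{i=1}^{lm}V_{1i}(\beta,a)\}\,d\mu$ for $l=1,2$. Since $m\tau\eta^2=K$, expression (2.4) equals $a+(\eta/K)\log(G_2/G_1)$.

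Lemma B.3 and Markov's inequality give $|\log\{G_l/v_1(1)\}|\le(C+8)K$ for both $l$, except with probability $4e^{-8K}$. Hence, for a universal $C_0$,

$$
|\tilde a-a|\le C_0\eta. \tag{A.2}
$$

If $K<12r$, then $K\lesssim D$ and $L\lesssim D$, so $|\hat a-a|\lesssim\epsilon$.

In Steps 2–4, suppose $K\ge12r$ and condition on a first batch satisfying (A.2). Constants in Steps 2–3 do not depend on $c_0$.

*Step 2: the mean of $\Psi_s$.* Independence of the groups gives

$$
\mathbb E\hat\Phi_s(\beta,t)=\Phi\{g(\beta)+(t-a)/\eta\}.
$$

Let $\zeta=(\tilde a-a)/\eta$ and $\phi(x)=\{1-K(\zeta+x)/m\}_+^m$. Then $\mathbb EA_s(\beta)=\phi\{g(\beta)\}$. Writing $B=\int A_s'\,d\mu>0$, we obtain

$$
\mathbb E\Psi_s(t)=\mathbb E(B^{-1})\int\phi(g)\Phi\{g+(t-a)/\eta\}\,d\mu.
$$

This is nonpositive for $t\ge a+4\eta h$, by the sign of $\Phi$.

There is a point $t^\circ\in\mathcal G$, the same for all batches, with $\gamma=(a-t^\circ)/\eta\in[h,2h)$. We have $|K(\zeta+\gamma)/m|\le2\eta\le1/2$ and $|\zeta+\gamma|\le C_0+1$. Therefore

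$$
\phi(\gamma)\ge e^{-CK},\qquad
\phi(\gamma+z)\le\phi(\gamma)e^{-Kz/2}\quad(z\ge0).
$$

Since $\phi$ is nonincreasing and $2r\nu\le K/2$, Lemma B.2 gives

$$
\frac{\phi(g)\Phi(g-\gamma)}{\phi(\gamma)}
\ge4\,\mathbb I(g\le\gamma)
-\left(\frac{g-\gamma}{h}\right)^{1-r}\mathbb I(g>\gamma+4h).
$$

By (B.2), the right side has integral at least $3v(\gamma)\ge3v(h)$. Iterating (B.1) gives $v(1)\le(2\nu^2)^Dv(h)\le e^Kv(h)$. Also, Lemma B.3 gives $\mathbb E(B^{-1})\ge1/\mathbb EB\ge e^{-CK}/v(1)$. Thus

$$
\mathbb E\Psi_s(t^\circ)\ge e^{-C_1K}
$$

for a universal $C_1$.

*Step 3: the second moment.* The variance of $V(\beta,t)$ does not depend on $t$. By (B.4) and $\lfloor m/K\rfloor\ge m/(2K)$,

$$
\operatorname{Var}\{\bar V_{s,l}/(\tau\eta)\}\le24(1+\eta g).
$$

For $t\in\mathcal G$, each of the $d$ independent factors in $\hat\Phi_s$ consequently has $L^2$-norm at most $C(1+g)$. Since $|\kappa|\le4^d$ and $d\le K/4$, we get $\|\hat\Phi_s\|_{L^2}\le e^{CK+Kg/4}$.

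Independence, Minkowski's inequality, Lemma B.3 and (B.3) now give, after enlarging $C_1$,

$$
\|\Psi_s(t)\|_{L^2}\le\frac{e^{CK}}{v(1)}\int e^{-Kg/4}\,d\mu\le e^{C_1K}.
$$

*Step 4: averaging.* By Chebyshev's inequality, $|\bar\Psi-\mathbb E\bar\Psi|<b^{-1/4}$ throughout $\mathcal G$, except with probability

$$
|\mathcal G|\,e^{2C_1K}\,b^{1/2}/(b-1).
$$

Here $|\mathcal G|\le CK^2$ and $\log b\ge K/(2c_0)$. Choose $c_0$ so small that this probability is at most $e^{-8K}$ and $e^{-C_1K}\ge2b^{-1/4}$.

Step 2 then implies $t^\circ\le\hat a<a+4\eta h$. Since $K\asymp L$ and $\nu\asymp K/D$,

$$
|\hat a-a|\le4\eta h\lesssim\sqrt{\frac L{n\tau}}\frac{D^2}{L^2}=\epsilon.
$$

In either case, a union bound gives $\max_j|\hat a_j-a_j|\lesssim\epsilon$, except with probability $5pe^{-8D}\le0.007/p$. The last inequality uses $p\le2^D$.

*Step 5: the regression.* Put $x=4\sqrt{\log(ep)/N}$. By Hoeffding's inequality, all entries of $\hat\Sigma-\Sigma$ and $(\hat\Sigma-\Sigma)\theta^*$ are at most $x$ in absolute value, except with probability $4p^2(ep)^{-8}\le0.002/p$. Here we use $|X^\top\theta^*|\le1$.

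Moreover, $x\lesssim\epsilon$, because $\log(ep)\le2D$ and $L^3\lesssim b$. For large enough $C_e$, (2.3) therefore yields $\|\hat U-\hat\Sigma\theta^*\|_\infty\le\lambda_e/2$. On this event the objective in (2.7) is coercive.

For $\Delta=\hat\theta-\theta^*$, comparison with $\theta^*$ gives the usual lasso inequality

$$
\Delta^\top\hat\Sigma\Delta\le\lambda_e(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$

Assumption 2 applies, so $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt{s_e}\|\Delta\|_\Sigma/\rho$. The condition on $N$ gives $16s_ex/\rho^2\le1/2$. Hence

$$
\tfrac12\|\Delta\|_\Sigma^2\le\Delta^\top\hat\Sigma\Delta
\le3\lambda_e\sqrt{s_e}\|\Delta\|_\Sigma/\rho.
$$

Both bounds follow. ∎

### Proof of Theorem 3.2

We use the laws $R_u$ from Lemma B.4, with parameters $M,\delta,\omega$. In each part we construct two priors on streams. Under each prior, $\theta^*$ is a fixed multiple of the first coordinate vector, which has $\Sigma$-norm one. If the two data mixtures have TV at most $1/5$, the two-point testing inequality makes half the difference of these multiples unavoidable.

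Let $\Pi_0$ and $\Pi_1$ be the laws of $l/M$, where $l\sim\operatorname{Binomial}(M,1/2)$ is conditioned to be even or odd, respectively. They integrate every polynomial $f$ of degree below $M$ identically, since

$$
\sum_{l=0}^M(-1)^l\binom Ml f(l/M)=0.
$$

By (B.5), the ES of $R_u$ is constant on the support of each prior. The two values differ by

$$
\frac{\delta\omega}{\pi^2M^2}. \tag{A.3}
$$

*Part (i).* Take $M=2n+1$ and $\delta=\omega=1/8$. Under hypothesis $i$, draw $u_s\sim\Pi_i$ independently, and in batch $s$ let $Y\sim R_{u_s}$ be independent of $X$. Since $R_u^{\otimes n}$ has degree at most $2n$ in $u$,

$$
\int R_u^{\otimes n}\,d\Pi_0=\int R_u^{\otimes n}\,d\Pi_1. \tag{A.4}
$$

The data mixtures coincide for every $b$, and (A.3) has order $n^{-2}$.

*Part (ii).* Let $\Gamma$ be uniform on $\{1,\dots,k\}$. Take $X_1=1$ and $X_j=\mathbb I(\Gamma=j)$ for $2\le j\le k$, and let the remaining coordinates be independent random signs. Use (2.2) for $\mathbb B$. For $\Delta$ in the cone of Assumption 2 with $S=\{1\}$, considering group 1 and the mean of $X^\top\Delta$ gives

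$$
\|\Delta\|_\Sigma^2\ge\max\{1/k,(1-3/k)_+^2\}\Delta_1^2\ge\Delta_1^2/5.
$$

When $k=1$, the construction below works with any design.

Set $\delta=\frac18\sqrt{kL_k/(n\tau)}$ and $M=\lceil8L_k\rceil$. Under hypothesis $i$, draw the $bk$ parameters $u_{sj}$ independently from $\Pi_i$. In batch $s$, let $Y\mid X\sim R_{u_{s\Gamma}}$. Its quantile is linear with at most $k$ nonzero coefficients, and its ES is constant.

Change the prior of one parameter $u$ at a time, conditioning on the others. Relative to $u=0$, an observation $W$ in the affected batch has likelihood ratio $1+\psi_u(W)$. The function $\psi_u$ is quadratic in $u$, has mean zero, and has second moment at most $\chi=12\tau\delta^2/k$. Expand

$$
\prod_{i=1}^n\{1+\psi_u(W_i)\}=\sum_{I\subseteq\{1,\dots,n\}}\prod_{i\in I}\psi_u(W_i).
$$

On integration against $\Pi_0-\Pi_1$, the terms with $2|I|<M$ vanish. The remaining terms are orthogonal, with $L^2$-norms at most $2\chi^{|I|/2}$. Since $n\chi=3L_k/16$, one change contributes

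$$
\mathrm{TV}^2\le\sum_{l\ge4L_k}\binom nl\chi^l
\le\sum_{l\ge4L_k}\left(\frac{3e}{64}\right)^l\le2e^{-8L_k}.
$$

All $bk$ changes together contribute at most $\sqrt2\,bk\,e^{-4L_k}<0.03$ to TV. Taking $\omega=1/2$ in (A.3) proves the general bound. Taking $\omega=\delta$ proves the regular bound.

*Part (iii).* Put $k=s_q-1$ and $p'=\lfloor(p-1)/k\rfloor$. Let $\Gamma$ be as above and let $\xi_1,\dots,\xi_{p'}$ be independent random signs. The covariates consist of the intercept, the $kp'$ variables $\mathbb I(\Gamma=l)\xi_j$, and further independent signs if needed. Then $\Sigma$ is diagonal and $\rho=1$. Again use (2.2).

Take $M=2$ and $\bar R=(R_0+R_1)/2$. Both $R_0$ and $R_1$ have ES $-1/2$. The lower tail of $\bar R$ contains half of its third component, so the calculation in Lemma B.4 gives

$$
ES_\tau(\bar R)=-\frac12-\delta\omega\left(\frac18-\frac1{4\pi^2}\right). \tag{A.5}
$$

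Under the first hypothesis, $Y\sim\bar R$ is independent of $X$. Under the second, each batch independently draws uniform indices $j_1,\dots,j_k\in\{1,\dots,p'\}$, and

$$
Y\mid X\sim R_{(1+\xi_{j_\Gamma})/2}.
$$

The conditional quantile is $\omega(1+\xi_{j_\Gamma})/2$, which is linear with $s_q$ nonzero coefficients.

The likelihood ratio of one observation is $1+\xi_{j_\Gamma}\psi(Y)$, where $\psi=(dR_1-dR_0)/(2\,d\bar R)$. Since $\bar R\ge R_0/2$, we have $\mathbb E\psi^2\le6\tau\delta^2$.

For two independent index vectors, the number $O$ of agreements is $\operatorname{Binomial}(k,1/p')$. The chi-square divergence of the full mixtures thus satisfies

$$
1+\chi^2\le\left\{\mathbb E(1+6\tau\delta^2O/k)^n\right\}^b
\le\exp\left\{\frac{bk}{p'}\left(e^{6n\tau\delta^2/k}-1\right)\right\}.
$$

Choose

$$
\delta^2=\min\left\{\frac1{64},\frac{k}{6n\tau}\log\left(1+\frac{p'}{8bk}\right)\right\}.
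$$

Then $\mathrm{TV}\le\frac12(e^{1/8}-1)^{1/2}<1/5$. Also $\delta\gtrsim\epsilon_*$, because $p'\ge p/(4k)$. Use (A.5) with $\omega=1/2$ or $\omega=\delta$. ∎

### Proof of Corollary 3.1

In (a), $D\le p$, and the conditions of Theorem 3.1 hold for large $n$ and every $b$. For the lower bound, use Theorem 3.2(ii) with $k=1$ when $\log(eb)<n\tau$, and Theorem 3.2(i) otherwise.

In (b), $D\lesssim s_q\log p$ and $\log\{1+p/(bs_q^2)\}\ge\alpha\log p$. Apply Theorems 3.1 and 3.2(iii). ∎

### Proof of Theorem 3.3

The lower bound uses the mixture argument of Casalaina-Martin et al. (2017). Suppose a score has resolution at most the gap between the two ES values in (A.4). Averaging under $\Pi_0$ strictly favors the first value, while averaging under $\Pi_1$ strictly favors the second. This contradicts (A.4).

For the upper bound, we may assume $n\ge9$. Take $p=D=1$, $r=4$, $w=1$, and $\mu$ uniform on $[-1,1]$. In (2.5), choose the largest odd $\nu$ with $d=4\nu-3\le n$, and put $h=\nu^{-2}$. Using one observation per factor, define

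$$
\hat H(t)=\int\kappa\prod_{l=1}^d\{V_l(\beta,t)/4-h-z_l\}\,d\mu.
$$

Let $g(\beta)=\mathbb EV(\beta,a)/4\in[0,1]$. Then

$$
H(t):=\mathbb E\hat H(t)=\int\Phi\{g+\tau(t-a)/4-h\}\,d\mu.
$$

Every argument of $\Phi$ is at most one, since $V\le3$. The function $g$ is convex with minimum zero, so the proofs of (B.1) and (B.2) for uniform $\mu$ apply to it.

For $t\le a$, put $\gamma=h+\tau(a-t)/4$. Lemma B.2 and (B.2) give $H(t)\ge3\mu\{g\le\gamma\}>0$. For $t\ge a+x_0$, where $x_0=20h/\tau$, the sign of $\Phi$ gives $H(t)\le0$.

There is a bound $|H|\le C_*$ depending only on $n$ and $\tau$. Also,

$$
c_*:=\min_{y\in[0,1]}\int_{2x_0}^{3x_0}|\Phi(y+\tau x/4-h)|\,dx>0,
$$

because $\Phi$ is a nonzero polynomial. Choose $\Lambda>0$ with $c_*e^{\Lambda x_0}>C_*x_0$, and set

$$
\mathsf S(t)=-\int_{-1}^t e^{\Lambda x}\hat H(x)\,dx.
$$

Its expectation is strictly decreasing on $[-1,a]$. For $t\ge a+3x_0$,

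$$
\mathbb E\{\mathsf S(t)-\mathsf S(a)\}
\ge c_*e^{\Lambda(a+2x_0)}-C_*x_0e^{\Lambda(a+x_0)}>0.
$$

The score therefore has resolution $3x_0\lesssim1/(\tau n^2)$. ∎

## Appendix B. Technical lemmas

In Lemmas B.1 and B.3, $g$ and $v$ are as in (A.1), and $\eta\le1$.

**Lemma B.1.** For $x\ge n^{-2}$,

$$
v(x)>0,\qquad v(2x)\le2^Dv(x). \tag{B.1}
$$

Consequently, for $\gamma\ge h\ge n^{-2}$,

$$
\int_{\{g>\gamma+4h\}}\left(\frac{g-\gamma}{h}\right)^{1-r}d\mu\le\frac{v(\gamma)}2, \tag{B.2}
$$

and

$$
\int e^{-Kg/4}\,d\mu\le e^{CK}v(1). \tag{B.3}
$$

**Proof.** Suppose $D=p$. Contraction by $1/2$ about $\beta_s$ maps $\{g\le2x\}$ into $\{g\le x\}$, by convexity. Comparing volumes proves the doubling inequality. Positivity follows because $g$ is bounded.

Suppose $D<p$. Since $|Z(\beta)-Z(\beta_s)|\le2$, we have $g\le2/(\tau\eta)\le2m/K\le n$. Take a coordinate section containing $\beta_s$ and contract it by $n^{-3}$ about $\beta_s$. On the image, $g\le n^{-2}$. Thus $v(n^{-2})\ge(pn^3)^{-s_q}\ge2^{-D}$, which implies (B.1).

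For (B.2), the shell $2^ih<g-\gamma\le2^{i+1}h$ lies in $\{g\le2^{i+2}\gamma\}$. The integral is therefore at most

$$
v(\gamma)\sum_{i\ge2}2^{(i+2)D-i(2D+1)}\le v(\gamma)\sum_{i\ge2}2^{-i}.
$$

For (B.3), dyadic shells and $D\le K$ bound the integral by

$$
v(1)\left\{1+\sum_{i\ge0}\left(2^{i+1}e^{-2^i/4}\right)^K\right\}\le e^{CK}v(1).\qquad∎
$$

**Lemma B.2.** In (2.5), all roots lie in $(0,1]$ and $|\kappa|\le4^d$. We have $\Phi\ge4$ on $(-\infty,0]$ and $\Phi\ge0$ on $[0,4h]$. For $z\ge4h$,

$$
-e^{2r\nu z}(z/h)^{1-r}\le\Phi(z)\le0.
$$

The exponential factor can be omitted when $z\le1$.

**Proof.** The roots and signs follow from the product formula, as does $J\ge1$ on $(-\infty,0]$. Let $T_\nu$ be the Chebyshev polynomial. Comparing roots and values at zero gives

$$
J(z)=\pm\frac{T_\nu(\sqrt z)}{\nu\sqrt z}\qquad(z>0).
$$

The leading coefficient of $J$ has magnitude $2^{\nu-1}/\nu$, which bounds $|\kappa|$. Finally, $|T_\nu(\sqrt z)|\le1$ for $0<z\le1$, and $|T_\nu(\sqrt z)|\le(2\sqrt z)^\nu\le e^{\nu z}$ for $z\ge1$. ∎

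**Lemma B.3.** Let $t\in[-1,1]$ and $\zeta=(t-a)/\eta$. Then $|V(\beta,t)|\le3$ and

$$
\mathbb EV=\tau\eta(g+\zeta),\qquad \mathbb EV^2\le12\tau(1+\eta g). \tag{B.4}
$$

Let $f(x)$ be $e^{-\eta x}$ or $1-\eta x$. Let $F(\beta)$ be the product of $f\{V_i(\beta,t)\}$ over $m$ or $2m$ observations of one batch. There is a universal $\eta_0\le1/6$ such that, for $\eta\le\eta_0$ and $E_\zeta=e^{C(1+|\zeta|)K}$,

$$
\|F(\beta)\|_{L^2}\le E_\zeta e^{-Kg(\beta)/2},\qquad
\mathbb E\int F\,d\mu\le E_\zeta v(1),\qquad
\left\|\Big(\int F\,d\mu\Big)^{-1}\right\|_{L^2}\le\frac{E_\zeta}{v(1)}.
$$

**Proof.** Write $V=\tau(t-wX^\top\beta)+W$, where $W=w(X^\top\beta-Y)_+\in[0,2]$. The first term has magnitude at most $2\tau$, and $\mathbb EW\le\tau\eta g+2\tau$. Hence $\mathbb EV^2\le8\tau^2+4\mathbb EW$, which proves the second-moment bound. The formula for the mean follows from (A.1).

For $|x|\le3$ and $\eta\le1/6$, Taylor's formula gives $f(x)^{\pm2}\le1\mp2\eta x+C'\eta^2x^2$. Choose $\eta_0$ with $12C'\eta_0\le1$. Independence and $m\tau\eta^2=K$ then give

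$$
\mathbb EF^2\le e^{C(1+|\zeta|)K-Kg},\qquad
\mathbb EF^{-2}\le e^{C(1+|\zeta|)K+6Kg}.
$$

The first inequality proves the first claim and, with (B.3), the second. The third follows from Jensen's inequality:

$$
\Big(\int F\,d\mu\Big)^{-2}\le v(1)^{-3}\int_{\{g\le1\}}F^{-2}\,d\mu.\qquad∎
$$

**Lemma B.4.** Let $M\ge2$ be an integer, $0<\delta\le1/8$, and $\omega\in\{1/2,\delta\}$. Put $q(x)=x+\sin(\pi Mx)/(2\pi M)$. There are laws $R_u$ on $[-1,1]$, quadratic in $u\in[0,1]$, such that

$$
Q_\tau(R_u)=\omega q(u),\qquad
ES_\tau(R_u)=-\frac12+\frac{\delta\omega\{1-\cos(\pi Mu)\}}{2\pi^2M^2}. \tag{B.5}
$$

They satisfy $\chi^2(R_u\,\|\,R_0)\le12\tau\delta^2$ and have densities at most $2$. If $\omega=\delta$, their densities are also at least $\tau/2$.

**Proof.** The function $q$ maps $[0,1]$ onto itself, with $1/2\le q'\le3/2$. Let $G$ be the law of $\omega q(U)$ for $U$ uniform on $[0,1]$. Set

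$$
\alpha_1=\tfrac12+\tfrac12\delta u+\delta\omega u^2,\qquad
\alpha_2=\tfrac12-\tfrac32\delta u-\delta\omega u^2.
$$

Writing $\mathsf U$ for a uniform law, define

$$
R_u=\tau\alpha_1\mathsf U[-1,-\tfrac12]+\tau\alpha_2\mathsf U[-\tfrac12,0]
+\tau\delta G+\{1-\tau-\tau\delta(1-u)\}\mathsf U[\omega,1].
$$

The weights sum to one, with $\alpha_1\in[1/2,5/8]$ and $\alpha_2\in[1/4,1/2]$. The last weight is at least $7/16$. On $(0,\omega)$, the density lies between $2\tau\delta/(3\omega)$ and $2\tau\delta/\omega$. These facts prove the density bounds.

The first two components have total mass $\tau(1-\delta u)$. The lower $\tau$-tail therefore consists of them and the lowest fraction $u$ of the third component. This gives the quantile and

$$
ES_\tau(R_u)=-\frac{3\alpha_1+\alpha_2}{4}+\delta\omega\int_0^uq(x)\,dx.
$$

The terms in $u^2$ cancel, leaving (B.5).

Finally, the components occupy disjoint intervals up to endpoints. Their weights differ from those at $u=0$ by at most $\tau\delta$, $2\tau\delta$, $0$ and $\tau\delta$. Thus

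$$
\chi^2(R_u\,\|\,R_0)\le2\tau\delta^2+8\tau\delta^2+\tfrac{16}{7}\tau^2\delta^2\le12\tau\delta^2.\qquad∎
$$
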